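\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Srv}{\mathrm{Srv}}
\newcommand{\Kruskal}{\textsc{KruskalMLST}}
\newcommand{\Greedy}{\textsc{GreedyMLST}}
\newcommand{\Route}{\textsc{RouteMLST}}
\newcommand{\Search}{\textsc{Search}}
\newcommand{\Best}{\textsc{Best}}

\title{Almost-linear-time sublogarithmic approximation algorithm\\ for the multi-level Steiner tree problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multi-level Steiner tree problem, each of $k$ terminals in an undirected graph with $n$ vertices and $m$ edges has a priority. An edge can be bought at any of $\ell$ rates, at a cost that is nondecreasing in the rate. The goal is a cheapest tree that joins every two terminals at a rate no lower than the smaller of their priorities. For general (non-proportional) costs, Ahmed et al.\ proved that a Kruskal-based algorithm has approximation ratio $2\ln k$. For unrestricted $\ell$, the best published ratio that we know of is $\lceil\log_2 k\rceil+1$, obtained in $O(nm+n^2\log n)$ time.

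We give a deterministic algorithm with ratio $O(\log k\,\log\log\log k/(\log\log k)^2)$ that runs in $m^{1+o(1)}$ time for any number of rates, counting each cost lookup and arithmetic operation as one step. For every fixed $\varepsilon>0$, it can instead be tuned to have ratio $\varepsilon\log_2 n+O(1)$ and running time $m\log^{O(1)}n$. We also show that, for unrestricted $\ell$, the worst-case ratio of the Kruskal-based algorithm itself lies between $\frac12\log_2k+\frac12$ and $\frac12\log_2k+3$.
\end{abstract}

\section{Introduction}

This paper concerns Steiner trees whose terminals ask for different grades of service. The problem has been studied as the quality-of-service multicast tree problem~\cite{CNS}, the priority Steiner tree problem~\cite{CGNS,SKS}, and the multi-level Steiner tree problem. We use the formulation of Ahmed et al.~\cite{Ahmed}.

\begin{definition}[Multi-level Steiner tree (MLST)]
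An instance consists of a connected undirected simple graph $G=(V,E)$, terminals $T\subseteq V$, priorities $P\colon T\to\{1,\dots,\ell\}$, and costs $0\le c_1(e)\le\dots\le c_\ell(e)$ for each edge $e$. An MLST is a subtree of $G$ containing $T$, with a rate $y(e)\in\{1,\dots,\ell\}$ on each of its edges, such that every edge between terminals $s$ and $t$ has rate at least $\min\{P(s),P(t)\}$. Its cost is $\sum_e c_{y(e)}(e)$, and $\OPT$ is the least cost of an MLST.
\end{definition}

Costs are called \emph{proportional} if $c_i(e)=i\,c_1(e)$. We make no such assumption. We write $n=|V|$, $m=|E|$ and $k=|T|\ge2$. The symbol $\log$ denotes the base-2 logarithm, and iterated logarithms in asymptotic bounds are taken to be at least 1. In running times, reading one value $c_i(e)$ or performing one arithmetic operation takes one step.

\subsection{Related work}

Charikar et al.~\cite{CNS} give a constant-factor approximation for proportional costs. For general costs they obtain the ratio $\min\{2(\ln k+1),\ell\rho\}$, where $\rho$ is the ratio of a Steiner tree algorithm. Ahmed et al.~\cite{Ahmed} introduce Algorithm \Kruskal{} and prove that it is a $2\ln k$-approximation. Their implementation takes the time of $k^2$ runs of Dijkstra's algorithm, or $k$ runs for the variant \Greedy. They ask whether the analysis can be tightened. Sahneh et al.~\cite{SKS} show that the greedy algorithm of Charikar et al., which takes $O(nm+n^2\log n)$ time, has ratio $\lceil\log k\rceil+1$. The examples of Imase and Waxman~\cite{IW} show that this analysis is tight up to a factor of two.

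On the negative side, Chuzhoy et al.~\cite{CGNS} rule out a ratio of $c\log\log n$ for some $c>0$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$. Gholami and Hajiaghayi~\cite{GH} extend the $O(\log k)$ guarantee to forests with vertex and edge costs. They also show that the natural linear programming relaxation has integrality gap $\Theta(\log k)$, already for priority Steiner trees with edge costs.

Our techniques come largely from work on group Steiner trees and orienteering. We adapt the recursive greedy algorithm of Chekuri and P\'al~\cite{CP}, which Ghuge and Nagarajan~\cite{GN} extend to directed priority Steiner trees in quasi-polynomial time. Chen and Zhu~\cite{CZ} obtain recursive decompositions of polynomial size in undirected graphs. They move splitting vertices to nearby representatives and use the fact that balls cannot grow quickly at many scales. Our localization step rests on the same principle, implemented with the landmarks of Thorup and Zwick~\cite{TZ,RTZ}. Belgi and Nutov~\cite{BN} give a polynomial-time $O(\log n)$-approximation for directed submodular orienteering.

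\subsection{Our contributions}

Our main result is a sublogarithmic ratio in almost-linear time.

\begin{theorem}\label{thm:main}
The MLST problem has a deterministic algorithm with running time $m^{1+o(1)}$ and approximation ratio
\[
O\!\left(\frac{\log k\,\log\log\log k}{(\log\log k)^2}\right).
\]
For every fixed $\varepsilon>0$, it also has a deterministic algorithm with running time $m(\log n)^{O_\varepsilon(1)}$ and ratio $\varepsilon\log n+O_\varepsilon(1)$.
\end{theorem}

The time bounds do not depend on $\ell$. When there are many rates, the algorithm therefore reads only a small part of the table of $\ell m$ costs. We prove the theorem in Section~\ref{sec:route}.

In Section~\ref{sec:kruskal} we answer the question of Ahmed et al.\ about their own algorithm. We show that \Kruskal{} has ratio at most $\frac12\log k+3\approx0.72\ln k+3$, and that this is tight up to an additive $5/2$ on instances with $O(\log k)$ rates.

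\section{Preliminaries}

This section fixes notation and recalls the known tools that we need.

\subsection{Connecting terminals in order of priority}

Sort the terminals by nonincreasing priority, breaking ties arbitrarily. The words \emph{earlier} and \emph{later} refer to this order, and the first terminal is the \emph{root}. Let $d_t$ be the shortest-path distance under the costs $c_{P(t)}$. If $s$ is earlier than $t$, then $d_t\le d_s$.

Fix an optimal tree $\mathcal T^*$. The length of one of its edges is its cost at its assigned rate, and $d^*$ denotes distance in this tree. Feasibility of $\mathcal T^*$ gives
\begin{equation}\label{eq:tree}
d_t(s,t)\le d^*(s,t)\qquad\text{for terminals $s,t$ with }P(s)\ge P(t).
\end{equation}

All algorithms start with $y\equiv0$, where rate 0 means that an edge is absent. To \emph{buy} a path at rate $i$ is to replace $y(e)$ by $\max\{y(e),i\}$ on its edges. Bought paths may repeat vertices.

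Suppose that every non-root terminal $t$ is joined to an earlier terminal by edges of rate at least $P(t)$. By induction, $t$ is then joined to the root by such edges. A maximum spanning forest of the bought edges, with weights $y$, preserves this property. It therefore contains an MLST whose cost is at most the total cost of the bought paths.

The following packing bound underlies the analyses in~\cite{CNS,Ahmed}.

\begin{lemma}\label{lem:packing}
Let $p_1,\dots,p_k$ be points of a tree of total length $\Lambda$. For $i\ge2$, let $r_i\ge0$ be at most the distance from $p_i$ to $\{p_1,\dots,p_{i-1}\}$. Then $\sum_i r_i\le2\Lambda\ln k$ and $\sum_i r_i^2\le2.6\Lambda^2$.
\end{lemma}

\begin{proof}
Let $r$ be the $a$-th largest of the $r_i$. The point $p_1$ and the $a$ points with the largest values are pairwise at distance at least $r$. A closed depth-first tour of length $2\Lambda$ visits them all, so $r\le2\Lambda/(a+1)$. Sum over $a$, using $4(\pi^2/6-1)<2.6$ for the squares.
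\end{proof}

\subsection{Review of the algorithms of Ahmed et al.}

\Kruskal{} keeps a set $S$, initially $T$. While $|S|>1$, it considers all distinct $u,v\in S$ with $P(u)\ge P(v)$. It selects the pair for which a $u$--$v$ path can be bought at rate $P(v)$ with the least increase in cost, buys that path, and deletes $v$ from $S$. Cycles are removed at the end. \Greedy{} selects the pair and the path by $d_v(u,v)$, ignoring previous purchases.

\subsection{Review of the landmarks of Thorup and Zwick}

We use the deterministic construction of Roditty et al.~\cite{RTZ} in the following form. The distance to the empty set is $\infty$.

\begin{lemma}\label{lem:landmarks}
Let $H$ be a connected graph on at most $n$ vertices, with nonnegative edge lengths and distance $\delta$. Let $D\ge1$ be an integer and $\Gamma=\lceil2n^{1/D}(1+\ln n)\rceil$. In time $O(D\Gamma(|V(H)|+|E(H)|)\log n)$ one can compute sets $V(H)=A_0\supseteq\dots\supseteq A_D=\emptyset$ and lists $N_i(v)\subseteq A_i$ of at most $\Gamma$ vertices, for $v\in V(H)$ and $0\le i<D$, such that
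\begin{equation}\label{eq:list}
a\in A_i\ \text{ and }\ \delta(v,a)<\delta(v,A_{i+1})\quad\Longrightarrow\quad a\in N_i(v).
\end{equation}
For each $a\in N_i(v)$, the computation gives $\delta(v,a)$ and a shortest $v$--$a$ path, stored in a tree rooted at $a$.
\end{lemma}

\begin{proof}
Let $N_i(v)$ consist of the $\min\{\Gamma,|A_i|\}$ vertices of $A_i$ nearest to $v$, with ties broken by vertex index. If $a$ is on the list of $v$, it is on the list of every vertex of a shortest $a$--$v$ path. The lists can thus be found by Dijkstra's algorithm from all of $A_i$, with keys (distance, source index), in which each vertex accepts and forwards its first $\Gamma$ distinct sources.

If $|A_i|<\Gamma$, put $A_{i+1}=\emptyset$. Otherwise choose $A_{i+1}\subseteq A_i$ greedily to meet every list. Each choice meets at least a $\Gamma/|A_i|$ fraction of the lists not yet met. Hence $|A_{i+1}|\le\lceil(|A_i|/\Gamma)\ln n\rceil\le|A_i|/(2n^{1/D})$, and so $A_D=\emptyset$. Every list either equals $A_i$ or contains a vertex of $A_{i+1}$, which proves~\eqref{eq:list}.
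\end{proof}

\section{Route-based MLST algorithm}\label{sec:route}

Algorithm \Route{} starts from the solution that joins every terminal to a nearly closest earlier one. It improves this solution by buying short walks, called routes, each of which passes close to many terminals and replaces their individual connections.

The algorithm has two parameters: a power of two $q\ge4$ and an integer $D\ge1$. Put
\[
Q=q^q,\qquad\eta=q^{-2},\qquad\Gamma=\lceil2n^{1/D}(1+\ln n)\rceil .
\]
Routes are found by a recursion with branching $q$ and depth $q$. Informally, each depth accounts for $\log q$ dyadic classes of connection costs, and the recursion recovers a $1/j$ share of the value at depth $j$. Summing over $j$ gives a gain of order $(\log q)^2$. The recursion is fast because it runs on only $\Gamma$ vertices at a time.

Until Section~\ref{sec:costs}, we assume that the costs are integers no larger than $W=52n^3$.

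\subsection{Radii and default paths}

We first pack disjoint balls at each distance, as in the online algorithm of Berman and Coulston~\cite{BC}.

\begin{lemma}\label{lem:radii}
In $O(m\log^2n)$ time one can compute, for each non-root terminal $t$, a \emph{radius} $r_t\in\{0,\frac12,1,2,4,\dots\}$ and a \emph{default path} from $t$ to an earlier terminal that costs at most $4r_t$ at rate $P(t)$. If $r_t>0$, one also obtains the ball $B_t=\{v:d_t(t,v)\le r_t\}$ with a shortest-path tree. The ball $B_t$ contains no earlier terminal, and balls of equal radius are disjoint.
\end{lemma}

\begin{proof}
Perform one round for each $\lambda=\frac12,1,2,\dots,2^{\lceil\log(nW)\rceil}$. A round starts with all vertices unmarked and treats the terminals in order. For terminal $t$, run Dijkstra's algorithm from $t$ with costs $c_{P(t)}$, marking vertices as they are settled. The search \emph{succeeds} when no unsettled vertex is left within distance $\lambda$. It stops and \emph{fails} if it is about to settle a vertex marked by an earlier search. Each vertex has its edges scanned at most once per round, so a round takes $O(m\log n)$ time.

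Every terminal is marked by the end of its own search. A successful search thus finds a ball that contains no earlier terminal and is disjoint from the other successful balls of the round. If the search from $t$ fails at a vertex $v$ marked by $s$, the two search trees give a path from $t$ through $v$ to $s$. Each of its two parts costs at most $\lambda$ at rate $P(t)$.

Every non-root terminal $t$ fails in the last round. Take its default path from the least $\lambda$ at which it fails. If $\lambda=\frac12$, the path costs zero by integrality, and we put $r_t=0$. Otherwise put $r_t=\lambda/2$.
\end{proof}

Write $r(X)=\sum_{t\in X}r_t$ and $r_{\max}=\max_t r_t$. By~\eqref{eq:tree},
\begin{equation}\label{eq:sep}
r_t\le d^*(s,t)\qquad\text{whenever $s$ is earlier than $t$.}
\end{equation}
In particular $r_{\max}\le\OPT$, and Lemma~\ref{lem:packing} gives
\begin{equation}\label{eq:total}
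\sum_t r_t\le2\ln k\cdot\OPT .
\end{equation}
A non-root terminal is \emph{active} if $r_t>r_{\max}/k$. The other non-root terminals have total radius at most $\OPT$. Active terminals have at most $1+\log k$ distinct radii, so each vertex lies in at most $1+\log k$ of their balls.

\subsection{Windows and routes}

For each active terminal $u$, let $G_u$ be the subgraph induced by $B_u$, with lengths $c_{P(u)}$, and let $\delta_u$ be its distance. If $t$ is later than $u$, then $d_t\le d_u\le\delta_u$ on $B_u$. Apply Lemma~\ref{lem:landmarks} to every $G_u$. We write $A_i$ and $N_i(v)$ for the resulting sets when $u$ is understood.

A \emph{scale} is an integer power $R$ of $q$ with $r_{\max}/k<R\le r_{\max}$. The number $K$ of scales is at most $1+\log k/\log q$. The \emph{depth} $j_R(t)$ of an active terminal $t$ is the integer $j$ with
\begin{equation}\label{eq:depth}
q^{j-1}\eta r_t<R\le q^j\eta r_t .
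\end{equation}
If $3\le j_R(t)\le q$, then $r_t<R\le\eta Qr_t$.

\begin{definition}
A \emph{window} is a tuple $w=(u,i,v,R)$, where $u$ is active, $0\le i<D$, $v\in B_u$, $N_i(v)\ne\emptyset$, and $R$ is a scale.
\begin{itemize}
\item Its \emph{points} are the vertices of $N_i(v)$.
\item A \emph{hop} is an ordered pair $(a,a')$ of points. Its \emph{size} is $\lceil Q\,\delta_u(a,a')/R\rceil$ if $a'=a$ or $a'\in N_i(a)$, and is $\infty$ otherwise.
\item A \emph{route} is a sequence $(z_0,\dots,z_Q)$ of points whose $Q$ hops have total size at most $8Q$.
\item A terminal $t$ is \emph{eligible} if it is active, is later than $u$, and has $3\le j_R(t)\le q$.
\item A point $a$ \emph{serves} an eligible terminal $t$ if $d_t(t,a)\le4\eta r_t$. For a sequence $\omega$ of points, $\Srv(\omega)$ is the set of terminals that they serve.
\end{itemize}
\end{definition}

Replacing the hops of a route by shortest paths in $G_u$ gives a walk that costs at most $8R$ at rate $P(u)$.

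Fix a window and abbreviate $j(t)=j_R(t)$. For a set $Y$ of eligible terminals and $1\le h\le q+1$, define
\[
\hat r(Y)=\sum_{t\in Y}\frac{r_t}{j(t)},\qquad
g_h(Y)=\sum_{t\in Y}\frac{r_t}{j(t)}\max\{0,\,j(t)-h+1\}.
\]
Note that $g_1(Y)=r(Y)$. Procedure \Search{} is the recursive greedy algorithm of~\cite{CP}, with $q$-way splits and an objective that changes with the level. Unless it fails, a call at level $h$ returns a sequence of $q^{q+1-h}$ hops from $a$ to $a'$ of total size at most $\beta$. The changing objective makes the loss depend on each terminal's own depth, in analogy with the rounding of Garg et al.~\cite{GKR}.

\begin{algorithm}[ht]
\caption{$\Search(h,a,a',\beta,X)$}
\begin{algorithmic}[1]
\If{$h=q+1$}
  \State \Return $(a,a')$ if this hop has size at most $\beta$, and fail otherwise
\EndIf
\For{all points $v_0=a,v_1,\dots,v_q=a'$ and integers $\beta_1,\dots,\beta_q\ge0$ with sum at most $\beta$}
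  \State $X_1=X$
  \For{$b=1,\dots,q$}
    \State $\omega_b=\Search(h+1,v_{b-1},v_b,\beta_b,X_b)$; on failure, abandon this choice
    \State $X_{b+1}=X_b\setminus\Srv(\omega_b)$
  \EndFor
  \State Record the concatenation of $\omega_1,\dots,\omega_q$ as a candidate
\EndFor
\State \Return a candidate $\omega$ maximizing $g_h(X\cap\Srv(\omega))$; fail if there is none
\end{algorithmic}
\end{algorithm}

A sequence $(z_0,z_1,\dots)$ \emph{certifies} a set $Y$ of eligible terminals if each $t\in Y$ is served by a point $z_p$ whose index $p$ is divisible by $q^{q-j(t)}$.

\begin{lemma}\label{lem:search}
Let $\omega^*$ be a sequence of $q^{q+1-h}$ hops from $a$ to $a'$ of total size at most $\beta$. Suppose that it certifies a set $Y\subseteq X$ of terminals of depth at least $h$. Then $\Search(h,a,a',\beta,X)$ returns a sequence $\omega$ with $g_h(X\cap\Srv(\omega))\ge\hat r(Y)$.
\end{lemma}

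\begin{proof}
We use downward induction on $h$. If $h=q+1$, then $Y$ is empty and the call succeeds.

Let $h\le q$. Split $\omega^*$ into $q$ blocks of $q^{q-h}$ hops, and consider the choice in which the $v_b$ are the block endpoints and the $\beta_b$ are the block sizes. All recursive calls succeed, by induction applied to the empty set. Put $C_b=X_b\cap\Srv(\omega_b)$. These sets are disjoint, and their union $C$ is the part of $X$ served by the candidate.

A terminal of $Y$ of depth $h$ is served by some $v_b$, so it lies in $C$. Thus all terminals of $Y\setminus C$ have depth at least $h+1$. Every block starts at an index divisible by $q^{q-h}$, so $Y\setminus C$ can be partitioned into sets $Y_b$, with $Y_b$ certified by block $b$. Since $Y_b\subseteq X\setminus C\subseteq X_b$, induction gives $g_{h+1}(C_b)\ge\hat r(Y_b)$. Therefore
\[
g_h(C)=g_{h+1}(C)+\hat r(\{t\in C:j(t)\ge h\})\ge\hat r(Y\setminus C)+\hat r(Y\cap C)=\hat r(Y).
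\]
The returned candidate is at least as good as this one.
\end{proof}

Let $\Best(w,X)$ run $\Search(1,a,a',8Q,X)$ for all pairs of points of $w$ and return a resulting route $\omega$ maximizing $r(X\cap\Srv(\omega))$. The calls with $a=a'$ always succeed. By Lemma~\ref{lem:search},
\begin{equation}\label{eq:best}
r(X\cap\Srv(\omega))\ge\hat r(X\cap Y)\qquad\text{for every set $Y$ certified by a route of $w$.}
\end{equation}

\subsection{The algorithm}

\Route{} buys routes with decreasing thresholds on their value per unit cost, as in~\cite{BV}. Like the relative greedy algorithm of Zelikovsky~\cite{Zel}, it falls back on the starting solution once further purchases stop being profitable.

\begin{algorithm}[ht]
\caption{$\Route(\text{graph }G,\text{ priorities }P,\text{ costs }c,\ q,\ D)$}
\begin{algorithmic}[1]
\State Compute the radii, default paths, landmarks and windows
\State $X=$ the set of active terminals; \ $\theta_0=$ the least power of two that is at least $(\log q)^2$
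\For{$\theta=\theta_0,\theta_0/2,\dots,1$} \Comment{pass $\theta$}
  \For{each window $w=(u,i,v,R)$}
    \Loop
      \State $\omega=\Best(w,X)$; \ $C=X\cap\Srv(\omega)$
      \State \textbf{if} $r(C)<\theta R$ \textbf{then} go to the next window
      \State Buy $\omega$ at rate $P(u)$\label{line:route}
      \State For each $t\in C$, buy at rate $P(t)$ a shortest path to a point of $\omega$ serving $t$\label{line:legs}
      \State Buy the default path of the earliest terminal $t\in C$ at rate $P(t)$\label{line:first}
      \State $X=X\setminus C$
    \EndLoop
  \EndFor
\EndFor
\State Buy at rate $P(t)$ the default path of each non-root $t$ that is inactive or in $X$\label{line:rest}
\State \Return the component of the root in a maximum spanning forest of the bought edges
\end{algorithmic}
\end{algorithm}

The output is feasible. In each purchase, $P(u)\ge P(t)$ for all $t\in C$. Lines~\ref{line:route} and~\ref{line:legs} therefore join every $t\in C$ to the earliest terminal of $C$ at rate at least $P(t)$. That terminal, and every non-root terminal in no purchased set, reaches an earlier terminal by its default path.

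\begin{theorem}\label{thm:param}
For every power of two $q\ge4$ and every integer $D\ge1$, Algorithm \Route, preceded by the rounding in Section~\ref{sec:costs}, runs in time $Dm\,(n^{1/D}q^q\log n)^{O(q^2)}$ and has approximation ratio
\[
O\!\left(\Big(\frac{\log k}{(\log q)^2}+Dq^4\Big)\log\log q\right).
\]
The implied constants are absolute.
\end{theorem}

The next three subsections prove this theorem.

\subsection{Approximation ratio}

We first show that $\mathcal T^*$ contains paths, each inside a single graph $G_u$, that pass close to all terminals outside a set of small total radius. We identify a path of $\mathcal T^*$ with a real interval of the same length.

\begin{lemma}\label{lem:hubs}
There are active terminals, called \emph{hubs}, of total radius at most $4\,\OPT$, with the following properties. Each hub $u$ has a path $Z_u$ of $\mathcal T^*$ and a set of active terminals, its \emph{clients}. The client sets are disjoint.
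\begin{enumerate}
\item[(a)] The path $Z_u$ has length at most $r_u$ and lies in $G_u$, and $\delta_u\le d^*$ on its vertices.
\item[(b)] Each client $t$ of $u$ is later than $u$, has $r_t<r_u$, and has a vertex $x_t\in Z_u$ with $d_t(t,x_t)\le\eta r_t$.
\item[(c)] Distinct clients $t,t'$ with the same radius $r$ satisfy $d^*(x_t,x_{t'})>r/2$.
\item[(d)] The non-root terminals that are not clients have total radius at most $(q^2+5)\OPT$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a non-root terminal $t$, let $\pi_t$ be the path in $\mathcal T^*$ from $t$ to the subtree spanned by the earlier terminals. Let $x_t$ be its last vertex and $|\pi_t|$ its length. These paths are edge-disjoint. Since $\pi_t$ lies between $t$ and the root, its edges have rate at least $P(t)$, and so $d_t(t,x_t)\le|\pi_t|$.

Call an active terminal \emph{close} if $|\pi_t|\le\eta r_t$. The active terminals that are not close have total radius at most $\OPT/\eta=q^2\OPT$. If $t$ is close, then $x_t$ is not the root, by~\eqref{eq:sep}. So $x_t$ lies on $\pi_s$ for some earlier non-root terminal $s$, and we assign $t$ to one such path. By~\eqref{eq:sep},
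\begin{equation}\label{eq:long}
|\pi_s|\ge d^*(s,x_t)\ge(1-\eta)r_t\ge r_t/2 .
\end{equation}

Scan the close terminals assigned to $\pi_s$ from earliest to latest. If some hub $u$ already chosen on $\pi_s$ has $d^*(x_t,x_u)\le r_u/2$, make $t$ a client of one such $u$. Otherwise make $t$ a hub.

Let $u$ and a later terminal $t$ be hubs on $\pi_s$, and put $\Delta=d^*(x_t,x_u)$. Then $\Delta>r_u/2$, and
\[
r_t\le d^*(t,u)\le\eta r_t+\Delta+\eta r_u\le\eta r_t+(1+2\eta)\Delta .
\]
As $\eta\le1/16$, this gives $\Delta>r_t/2$. Hence the intervals of length $r_u/2$ centered at the points $x_u$ of the hubs on $\pi_s$ are disjoint. By~\eqref{eq:long}, they lie in an interval of length $2|\pi_s|$. These hubs thus have total radius at most $4|\pi_s|$, and summing over $s$ gives $4\,\OPT$. A non-root terminal that is not a client is inactive, not close, or a hub, which proves~(d).

For a hub $u$ on $\pi_s$, let $Z_u$ be the subpath of $\pi_s$ formed by the vertices within distance $r_u/2$ of $x_u$. Its edges have rate at least $P(s)\ge P(u)$, so their costs at rate $P(u)$ are at most their lengths. Each of its vertices $v$ has $d_u(u,v)\le\eta r_u+r_u/2\le r_u$. This proves~(a). A client $t$ of $u$ has $r_t\le d^*(t,u)\le\eta r_t+r_u/2+\eta r_u$, so $r_t<r_u$, which proves~(b). Finally, \eqref{eq:sep} gives $d^*(x_t,x_{t'})\ge(1-2\eta)r$ in~(c).
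\end{proof}

We will use the following consequence of~(c).
\begin{itemize}
\item[$(*)$] The clients of $u$ with a given radius $r$ whose vertices $x_t$ lie in an interval of length $\Lambda\ge r$ have total radius at most $r(2\Lambda/r+1)\le3\Lambda$.
\end{itemize}

Call a client $t$ of $u$ \emph{regular} if $Qr_t\le r_u$ and there is no index $i$ with
\begin{equation}\label{eq:bad}
\eta r_t<\delta_u(x_t,A_i)\le Qr_t .
\end{equation}

\begin{lemma}\label{lem:regular}
The non-root terminals that are not regular clients have total radius $O(Dq^4)\OPT$.
\end{lemma}

\begin{proof}
Fix a hub $u$. Its clients with $r_u/Q<r_t<r_u$ have at most $\log Q\le q^2$ distinct radii. By~$(*)$, their total radius is at most $3q^2r_u$.

Now fix $i<D$, and let $F$ be the set of clients of $u$ that satisfy~\eqref{eq:bad}. Give each $t\in F$ the interval of length $\eta r_t/2$ centered at $x_t$. All these intervals lie in an interval of length $2r_u$. Suppose that the intervals of distinct $t,t'\in F$ meet and that $r_t\ge r_{t'}$. Then $r_t\ne r_{t'}$ by Lemma~\ref{lem:hubs}(c). Also $\delta_u(x_t,x_{t'})\le\eta r_t/2$, so
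\[
Qr_{t'}\ge\delta_u(x_{t'},A_i)\ge\delta_u(x_t,A_i)-\eta r_t/2>\eta r_t/2 .
\]
The intervals through any one point therefore belong to terminals whose radii are distinct powers of two, with ratios below $2Q/\eta$. There are at most $\log(2Q/\eta)=1+(q+2)\log q\le q^2$ of them. Thus $\eta\,r(F)/2\le2q^2r_u$, that is, $r(F)\le4q^4r_u$.

The clients of $u$ that are not regular have total radius at most $(3q^2+4Dq^4)r_u$. Sum over the hubs and apply Lemma~\ref{lem:hubs}(d).
\end{proof}

For each hub $u$ and each scale $R\le r_u$, place $Z_u$ in an interval of length $r_u$ and partition that interval into $r_u/R$ intervals of length $R$. This is possible because $r_u$ and $R$ are powers of two. Call each of these intervals $I$ a \emph{piece} of scale $R$. Let $Y_I$ be the set of regular clients $t$ of $u$ with $x_t\in I$ and $3\le j_R(t)\le q$.

\begin{lemma}\label{lem:piece}
If $I$ is a piece of scale $R$ and $Y_I\neq\emptyset$, then $Y_I$ is certified by a route of some window of scale $R$.
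\end{lemma}

\begin{proof}
Let $u$ be the hub of $I$. Every $t\in Y_I$ has $r_t<R\le\eta Qr_t$.

\emph{The window.} For $t\in Y_I$, let $i(t)$ be the largest index with $\delta_u(x_t,A_{i(t)})\le\eta r_t$. It exists and is less than $D$, since $A_0=B_u$ and $A_D=\emptyset$. Regularity gives
\[
\delta_u(x_t,A_{i(t)+1})>Qr_t\ge16R .
\]
If some $t'\in Y_I$ had $i(t')>i(t)$, the left side would be at most $\delta_u(x_t,x_{t'})+\eta r_{t'}<2R$. So all terminals of $Y_I$ have the same index $i$.

Let $a_t$ be a vertex of $A_i$ nearest to $x_t$ in $G_u$. For $t,t'\in Y_I$ we have $\delta_u(a_t,a_{t'})<2R$ and $\delta_u(a_t,A_{i+1})>15R$. By~\eqref{eq:list}, $a_{t'}\in N_i(a_t)$. Take the window $(u,i,a_{t_0},R)$ for any $t_0\in Y_I$. All the $a_t$ are points of this window, all hops between them have finite size, and all terminals of $Y_I$ are eligible.

\emph{The route.} Translate $I$ so that its endpoints are $0$ and $R$, and list $Y_I$ from left to right by the positions $x_t$. For $p=0,\dots,Q$, let $\tau_p$ be the first terminal $t$ in this list that minimizes $|x_t-pR/Q|$. Put $z_p=a_{\tau_p}$. As $p$ increases, $\tau_p$ never moves backward in the list. Hence
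\[
\sum_{p=1}^{Q}\delta_u(z_{p-1},z_p)\le R+2\eta\,r(Y_I).
\]
The radii in $Y_I$ take at most $\log(\eta Q)\le q^2$ values, so $r(Y_I)\le3q^2R$ by~$(*)$. The sum above is thus at most $7R$. Rounding adds at most 1 to the size of each hop, so the total size is at most $8Q$, and $(z_0,\dots,z_Q)$ is a route.

\emph{Certification.} Let $t\in Y_I$ have depth $j$. The positions $pR/Q$ with $p$ divisible by $q^{q-j}$ are spaced $R/q^j\le\eta r_t$ apart and include both endpoints of $I$. Choose one within $\eta r_t/2$ of $x_t$. By the definition of $\tau_p$, we have $|x_{\tau_p}-x_t|\le\eta r_t$. Consequently
\[
\delta_u(x_{\tau_p},z_p)=\delta_u(x_{\tau_p},A_i)\le\eta r_t+\delta_u(x_t,A_i)\le2\eta r_t .
\]
It follows that $d_t(t,z_p)\le d_t(t,x_t)+\delta_u(x_t,x_{\tau_p})+\delta_u(x_{\tau_p},z_p)\le4\eta r_t$.
\end{proof}

Put $\Psi=\big(\log k/(\log q)^2+Dq^4\big)\OPT$, and let $X_\theta$ be the set $X$ at the end of pass $\theta$.

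\begin{lemma}\label{lem:progress}
For every pass $\theta$, we have $r(X_\theta)=O(\theta\Psi)$.
\end{lemma}

\begin{proof}
Let $I$ be a piece of scale $R$ with $Y_I\ne\emptyset$, and take its window from Lemma~\ref{lem:piece}. When pass $\theta$ left this window, $X$ contained $X_\theta$ and $r(C)<\theta R$. By~\eqref{eq:best},
\[
\sum_{t\in Y_I\cap X_\theta}\frac{r_t}{j_R(t)}\le\theta R .
\]
Sum this inequality over the pieces. The pieces of one scale have total length at most the total radius of the hubs, so the right sides add up to at most $4\theta K\,\OPT$.

Let $t$ be a regular client of $u$ and let $3\le j\le q$. Exactly one power $R$ of $q$ satisfies~\eqref{eq:depth}, and for it
\[
r_{\max}/k<r_t<R\le Qr_t\le r_u\le r_{\max}.
\]
So $R$ is a scale and $t\in Y_I$ for one piece $I$ of that scale. Each regular client $t\in X_\theta$ therefore contributes $r_t\sum_{j=3}^q1/j=\Omega(r_t\log q)$ to the left sides. Their total radius is thus $O(\theta K/\log q)\OPT=O(\theta\Psi)$. Since $\theta\ge1$, Lemma~\ref{lem:regular} accounts for the rest of $X_\theta$.
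\end{proof}

We can now add up the costs. In a purchase during pass $\theta$, line~\ref{line:route} costs at most $8R$, and line~\ref{line:first} costs at most $4R$ because eligible terminals have radius below $R$. Together they cost at most $12\,r(C)/\theta$, and the purchased sets $C$ are disjoint. In the first pass these costs total $O(\Psi)$, by~\eqref{eq:total} and $\theta_0\ge(\log q)^2$. In each later pass they total at most $12\,r(X_{2\theta})/\theta=O(\Psi)$. There are $O(\log\log q)$ passes.

Over the whole execution, line~\ref{line:legs} costs at most $4\eta\sum_t r_t=O(\Psi)$. Line~\ref{line:rest} costs at most $4\,\OPT$ for the inactive terminals and $O(\Psi)$ for the others, by Lemma~\ref{lem:progress} with $\theta=1$. The output therefore costs $O(\Psi\log\log q)$, as claimed in Theorem~\ref{thm:param}.

The same accounting gives a cruder bound for all $q$ and $D$, which we use when rounding:
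\begin{equation}\label{eq:crude}
\text{cost of the output}\le13\sum_t r_t\le26\ln k\cdot\OPT .
\end{equation}

\subsection{Running time}

Each vertex lies in $O(\log k)$ balls of active terminals. The graphs $G_u$ thus have total size $O(m\log k)$ and can be built in that time. Their landmarks take $O(D\Gamma m\log^2n)$ time, and there are $O(Dn\log^2k)$ windows. At each vertex $a$ we store the $O(\log k)$ active terminals $t$ with $d_t(t,a)\le4\eta r_t$. These distances are known from Lemma~\ref{lem:radii}, since $4\eta<1$.

A call to \Search{} tries at most $\Gamma^q(8Q+1)^q$ choices and makes at most $q$ recursive calls for each. The recursion has depth $q$. Its argument $X$ is represented by the global set together with a list of the $O(Q\log k)$ terminals removed inside the recursion. Evaluating a choice then takes time polynomial in $Q$ and $\Gamma$, apart from the recursive calls. So \Best{} takes $(\Gamma Q)^{O(q^2)}$ time. Each call to \Best{} either removes a terminal from $X$ or ends the visit to a window, so there are $O(Dn\log^2k\log\log q)$ calls.

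Bought paths may have many edges, so we do not traverse them one at a time. Each bought path consists of at most $Q$ parts, each running from a node to the root in a tree stored by Lemma~\ref{lem:landmarks} or Lemma~\ref{lem:radii}. (A failed search stores the vertex where it stopped as a leaf.) We record the requested rate at that node. At the end, one sweep of each tree passes the largest rate from children to parents and sets $y$. The sweeps take no longer than building the trees.

The final spanning forest takes $O(m\log n)$ time. The total is $Dm(\Gamma Q)^{O(q^2)}$, as claimed.

\subsection{Arbitrary costs}\label{sec:costs}

It remains to reduce arbitrary costs to integers no larger than $W$. Rates that are not the priority of any terminal are never needed, so we may assume $\ell\le k$. Let $\mu$ be the least number such that some MLST pays at most $\mu$ for each of its edges. Then $\mu\le\OPT\le n\mu$.

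One can test whether $\mu\le x$ in $O(m\log n)$ time. Give each edge its highest rate of cost at most $x$, or rate 0 if there is none, and check the root paths in a maximum spanning forest. The number $\mu$ is an entry of one of the $m$ sorted lists $c_1(e),\dots,c_\ell(e)$. To find it, keep an interval of undecided entries in each list, and test the weighted median of the middle entries, weighting each by the size of its interval. Each test decides at least a quarter of the remaining entries. So $\mu$ is found in $O(m\log^2n)$ time.

If $\mu=0$, the test gives an optimal solution. Otherwise run \Route{} with the costs
\[
c'_i(e)=\min\{\lceil n\,c_i(e)/\mu\rceil,\ W\},
\]
evaluated on demand. The new optimum satisfies $\OPT'\le n\,\OPT/\mu+n\le2n\,\OPT/\mu\le2n^2$. By~\eqref{eq:crude}, the output has $c'$-cost less than $W$, so none of its edge costs was truncated. If its $c'$-cost is at most $\alpha\,\OPT'$, its true cost is at most $(\mu/n)\alpha\,\OPT'\le2\alpha\,\OPT$. This completes the proof of Theorem~\ref{thm:param}.\qed

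\subsection{Choice of parameters}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $k\ge\sqrt{\log n}$. Let $q$ be the largest power of two not exceeding $\max\{4,(\log k)^{1/8}\}$, and let $D=q^3$. Then $\log q=\Theta(\log\log k)$ and $Dq^4=O((\log k)^{7/8})$, so Theorem~\ref{thm:param} gives the stated ratio. The running time is
\[
m\cdot n^{O(1/q)}\cdot q^{O(q^3)}\cdot(\log n)^{O(q^2)}.
\]
This is $m^{1+o(1)}$, because $q$ tends to infinity with $n$ and $q=O((\log n)^{1/8})$.

If $k<\sqrt{\log n}$, we solve the instance exactly by the method of Dreyfus and Wagner~\cite{DW}. For a nonempty set $X$ of non-root terminals, let $F(X,v)$ be the least cost of joining $v$ to each $t\in X$ at rate at least $P(t)$. Then $F(\{t\},v)=d_t(t,v)$. If $|X|\ge2$ and $s$ is the earliest terminal of $X$, then
\[
F(X,v)=\min_{v'\in V,\ \emptyset\ne X'\subsetneq X}\big(d_s(v,v')+F(X',v')+F(X\setminus X',v')\big).
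\]
Indeed, every term pays for a feasible solution. Conversely, in an optimal tree for $(X,v)$, let $v'$ be the last vertex common to all paths from $v$ to $X$. The edges up to $v'$ have rate at least $P(s)$, and the remainder splits into two edge-disjoint trees at $v'$, one of which may be trivial. One run of Dijkstra's algorithm per set $X$ evaluates the recurrence, in total time $O(3^kn+2^km\log n)=m^{1+o(1)}$.

For the second statement, let $C_0$ be the constant in the ratio of Theorem~\ref{thm:param}. Fix $q$ with $C_0\log\log q/(\log q)^2\le\varepsilon/2$, and then fix $\gamma>0$ with $C_0\gamma q^4\log\log q\le\varepsilon/2$. Take $D=\lceil\gamma\log n\rceil$. The ratio is at most $\varepsilon\log n+O_\varepsilon(1)$. Since $n^{1/D}\le2^{1/\gamma}$, the running time is $m(\log n)^{O_\varepsilon(1)}$.
\end{proof}

\section{Kruskal-based MLST algorithms revisited}\label{sec:kruskal}

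We now return to the algorithms of Ahmed et al.\ and sharpen their guarantee without changing them.

\begin{theorem}\label{thm:kruskal}
Algorithms \Kruskal{} and \Greedy{} are $(\frac12\log k+3)$-approximations for the MLST problem.
\end{theorem}

\begin{proof}
Let $p_1$ be the terminal left in $S$ at the end, and let $p_2,\dots,p_k$ be the others in reverse order of deletion. Just before $p_i$ is deleted, $S=\{p_1,\dots,p_i\}$, so every pair $\{p_i,p_j\}$ with $j<i$ is available. By~\eqref{eq:tree}, either algorithm pays at most $\min_{j<i}d^*(p_i,p_j)$ in this iteration. The theorem now follows from the next lemma, applied to $\mathcal T^*$.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $p_1,\dots,p_k$ be points of a tree of total length $\Lambda$, and let $r_i$ be the distance from $p_i$ to $\{p_1,\dots,p_{i-1}\}$. Then $\sum_{i=2}^kr_i\le(\frac12\log k+3)\Lambda$.
\end{lemma}

\begin{proof}
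Contract edges of length zero, discard repeated points, and restrict to the subtree spanned by the points. If one point remains, there is nothing to prove. Otherwise rescale so that $\Lambda=1$. We regard edges as line segments and integrate with respect to length.

Let $\mathcal T_i$ be the subtree spanned by $p_1,\dots,p_i$, and let $f_i(x)$ be the distance from $x$ to the nearest of these points. For $i\ge2$, let $\pi_i$ be the path from $p_i$ to $\mathcal T_{i-1}$ and let $\lambda_i$ be its length. Then $\sum_i\lambda_i=1$. We claim that
\begin{equation}\label{eq:drop}
2r_i\le\int_{\mathcal T_{i-1}}\log\frac{f_{i-1}}{f_i}+2\int_{\pi_i}\log\frac{f_{i-1}}{f_i}.
\end{equation}
Both integrands are nonnegative, and direct integration gives $\int_0^{r/2}\log\frac{r-z}{z}\,dz=r$. At the point of $\pi_i$ at distance $z$ from $p_i$, we have $f_{i-1}=r_i-z$ and $f_i=\min\{z,r_i-z\}$. So the second term of~\eqref{eq:drop} equals
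\[
2\int_0^{\min\{\lambda_i,\,r_i/2\}}\log\frac{r_i-z}{z}\,dz .
\]
This proves the claim when $\lambda_i\ge r_i/2$. If $\lambda_i<r_i/2$, the last point of $\pi_i$ is not among $p_1,\dots,p_{i-1}$. Hence two edge-disjoint paths of $\mathcal T_{i-1}$ lead from it to such points. For every $z\in(\lambda_i,r_i/2)$, each of the two paths has a point at distance $z$ from $p_i$, where $f_{i-1}\ge r_i-z$ and $f_i\le z$. The first term of~\eqref{eq:drop} is then at least $2\int_{\lambda_i}^{r_i/2}\log\frac{r_i-z}{z}\,dz$, and the claim follows.

Sum~\eqref{eq:drop} over $i$. On $\pi_i$, the first integrands of all later steps add up to $\log(f_i/f_k)$. Therefore
\begin{equation}\label{eq:sum}
2\sum_ir_i\le\sum_i\int_{\pi_i}\log\frac{f_{i-1}^2}{f_i}+\int_{\mathcal T_k}\log\frac1{f_k}.
\end{equation}
On $\pi_i$ we have $f_{i-1}^2/f_i\le r_i^2/z$. By Jensen's inequality and Lemma~\ref{lem:packing}, the first term on the right of~\eqref{eq:sum} is at most
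\[
\sum_{i:\lambda_i>0}\lambda_i\log\frac{\mathrm e\,r_i^2}{\lambda_i}\le\log\Big(\mathrm e\sum_ir_i^2\Big)\le\log(2.6\,\mathrm e).
\]

For the second term, note that $f_k$ is piecewise linear with slopes $\pm1$. For all but finitely many $z>0$, it takes the value $z$ only at points inside edges where it is strictly monotone. Let there be $N$ such points, and cut the tree at them into $N+1$ parts. A part with $f_k<z$ contains some $p_i$. A part with $f_k>z$ contains no leaf of $\mathcal T_k$, so it touches at least two cut points, and each cut point touches exactly one such part. Thus $N+1\le k+N/2$, which gives $N<2k$. It follows that $\{x:f_k(x)\le z\}$ has length at most $2kz$ for every $z\ge0$. Hence
\[
\int_{\mathcal T_k}\log\frac1{f_k}\le\int_0^1\log\frac{2k}{s}\,ds=\log(2\mathrm ek).
\]
Altogether, $2\sum_ir_i\le\log(5.2\,\mathrm e^2k)<\log k+6$.
\end{proof}

\subsection{Tightness}

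The tightness example in~\cite{Ahmed} covers \Greedy{} but not \Kruskal, which can reuse edges that it has bought. The following version of the dyadic construction of~\cite{IW} uses priorities to prevent such reuse.

\begin{theorem}
For every $k\ge2$, the supremum of the approximation ratio of \Kruskal{} over instances with $k$ terminals and $\lfloor\log(k-1)\rfloor+2$ rates is at least $\frac12\log k+\frac12$.
\end{theorem}

\begin{proof}
Let $h=\lfloor\log(k-1)\rfloor$ and $0<\varepsilon<1$. Take a path on the terminals $0,1,\dots,2^h$ whose edges cost 1 at every rate. Put $P(0)=h+2$. If $a\ge1$ is an odd multiple of $2^j$, put $P(a)=j+1$ and add a \emph{shortcut} from $a$ to $0$. It costs $(1-\varepsilon)2^j$ at rates up to $P(a)$, and $2^{h+1}$ at higher rates. Split the shortcut of terminal 1 into two equal halves to keep the graph simple. Attach the remaining $k-2^h-1$ terminals to $0$ by edges of cost zero and give them priority 1. They are deleted first, at no cost. Buying the path at the top rate shows that $\OPT\le2^h$.

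We show by induction that each further iteration buys only the shortcut of the deleted terminal, at that terminal's priority. Terminal $0$ is never deleted. Suppose that $a$ is deleted and $P(a)=j+1$. The pair $\{0,a\}$ is available, so the iteration costs at most $(1-\varepsilon)2^j$.

Every other terminal fewer than $2^j$ path edges from $a$ has lower priority than $a$. It cannot be the partner of $a$, and using its shortcut at rate $j+1$ would add more than $2^h$ to the cost. No path edge has been bought, so following the path for $2^j$ edges is also too expensive. The chosen path must therefore begin with the shortcut of $a$. This uses up the whole budget, and no other rate changes.

The output is the tree formed by the shortcuts and the edges of cost zero. Its cost is
\[
(1-\varepsilon)\Big(2^h+\sum_{j=0}^{h-1}2^{h-1-j}\,2^j\Big)=(1-\varepsilon)\Big(1+\frac h2\Big)2^h .
\]
Since $h+1\ge\log k$, letting $\varepsilon\to0$ proves the theorem.
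\end{proof}

\section{Conclusion}

We gave a deterministic algorithm for the MLST problem with non-proportional costs that has a sublogarithmic approximation ratio and takes $m^{1+o(1)}$ steps for any number of rates. We also determined the worst-case ratio of \Kruskal, for unrestricted $\ell$, up to an additive constant. The gains of \Route{} are asymptotic. Its constants are large and we have not implemented it, so it is not a practical substitute for the Kruskal-based algorithms. It would be interesting to know whether the first ratio in Theorem~\ref{thm:main} can be reached in $m\log^{O(1)}n$ time.

\end{document}
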